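# The Limits of Explaining Equalized Odds: An Axiomatic Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Bareinboim explain a violation of equalized odds by splitting it into direct, indirect and spurious counterfactual error rates. In many causal diagrams this split cannot be computed from data, and one may hope that another definition would do better. We settle the question for all definitions that satisfy two axioms: the terms add up to the disparity, and a mechanism that is inactive in the true model receives zero.

For a binary protected attribute and finite-state models with positive distributions and arbitrary hidden confounding, we prove a dichotomy. In every diagram, either the counterfactual split is identifiable, or two models produce the same data and a disparity arbitrarily close to 1 that is entirely indirect in one and entirely spurious in the other. A graphical criterion decides which case holds. For experimental data, we also determine the finest grouping of causal paths that any such definition can resolve. Finally, in the recidivism diagram with a continuous mediator, we characterize the distributions at which some rule explains every classifier. Only two degenerate families qualify.

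## 1 Introduction

A risk score may flag defendants who would not reoffend more often in one racial group than in another. Equalized odds [6] measures this gap but does not say why it arises. The score may read race directly, or it may read a feature that race affects. The two populations being compared may also differ for other reasons. These accounts call for different remedies.

Zhang and Bareinboim [18] defined a counterfactual error rate for each account. They proved that the three rates combine to give the disparity, and that each vanishes when its mechanism is absent. They also gave a sufficient condition for estimating the rates. That condition fails in their leading example, the COMPAS diagram. There, race $X$ is confounded with demographics $Z$, both affect prior convictions $W$, and all three affect recidivism $Y$ and the prediction $\hat Y$.

When a causal quantity is not identifiable, a common response is to change its definition. Randomized interventional effects [16] arose in this way. Complete identification results [1, 2, 12] do not tell us whether this response can succeed, since they concern a counterfactual that is fixed in advance. We ask whether *any* definition can explain the disparity from data.

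An example shows what can go wrong. Let $X$ and $U$ be fair coins and let $N$ be a coin of bias $\eta$, all independent. Put $Y=X\oplus W\oplus N$ and $\hat Y=W$, and compare two models:
$$M^{i}:\ W=X\oplus U,\qquad\qquad M^{s}:\ W=U .$$
They agree on every observation and every experiment, and in both the false positive rates differ by $1-2\eta$. In $M^i$ the label is $U\oplus N$. The two groups of non-recidivists have identically distributed backgrounds, and race flips every prediction through $W$. In $M^s$ race changes nobody's prediction, and the gap comes from conditioning on the label. Whatever "indirect discrimination" means, it accounts for the whole gap in $M^i$ and for none of it in $M^s$.

We show that such pairs are the only obstacle, and we find all diagrams that contain them. Throughout, $X$ is binary.

1. For finite-state models with positive distributions, some direct–indirect–spurious explanation is identifiable if and only if the one of [18] is. This holds for both observational and experimental data, with a graphical criterion for each (Thm. 1).
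2. In the same class of models, every diagram has a unique finest grouping of mechanisms that can be explained from experimental data. The result extends to observational data, apart from one family of diagrams (Thm. 2).
3. In the COMPAS diagram with a continuous mediator, the obstacle occurs at every distribution outside two degenerate families (Thm. 3).

The closest earlier work is of two kinds. Hardt, Price and Srebro [6] gave two different causal structures that observational tests cannot separate. In our setting the diagram is known, and experiments may be allowed. Miles [9] proposed sharp null criteria for indirect effects and showed that randomized interventional effects violate them. Our null axiom follows his idea, but our results cover all definitions and all diagrams. Section 3.1 describes further connections.

## 2 Preliminaries and Notations

A causal diagram $G$ is an acyclic graph on nodes $\boldsymbol V$ with directed and bidirected arrows. We designate a protected attribute $X$, a conditioning set $\boldsymbol Y\subseteq\boldsymbol V\setminus\{X\}$, and features $\boldsymbol F\subseteq\boldsymbol V$. We append a node $\hat Y$ that has parents $\boldsymbol F$ and no other arrows. Every node counts as its own ancestor.

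A *model* of $G$ is a structural causal model [10] with mutually independent exogenous variables $\boldsymbol U$ and equations $V=f_V(pa_V,\boldsymbol U)$. Two nodes may share an exogenous variable only if a bidirected arrow joins them. Functions may ignore arguments. We take $X\in\{0,1\}$. Except in Section 5, the other nodes have arbitrary finite domains and $P(\boldsymbol v)>0$ for all $\boldsymbol v$.

An *instance* consists of a model, a classifier $\hat Y=f(\boldsymbol F)\in\{0,1\}$, and a value $\boldsymbol y$. Its *disparity* is
$$\Delta=P(\hat Y=1\mid X=1,\boldsymbol y)-P(\hat Y=1\mid X=0,\boldsymbol y).$$
When $\boldsymbol Y$ is the true label, this is the equalized odds gap. When $\boldsymbol Y=\emptyset$, it is the demographic parity gap.

The *observational data* of an instance are $P(\boldsymbol v)$, $f$ and $\boldsymbol y$. Its *experimental data* also include the distributions under all interventions on subsets of $\boldsymbol V$. A quantity is *identifiable* if it agrees on any two instances of $G$ with the same data.

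The *districts* of $H\subseteq\boldsymbol V$ are its connected components under the bidirected arrows inside $H$. Let $Q[H](\boldsymbol v)$ be the probability that $f_V(pa_V,\boldsymbol U)=v$ for all $V\in H$, with values and parent values read from $\boldsymbol v$. We use three facts due to Tian and Pearl [15].

- **(Q1)** $Q[\boldsymbol V]=P(\boldsymbol v)$, and $Q[H]$ is the distribution of $H$ under intervention on $\boldsymbol V\setminus H$.
- **(Q2)** $Q[H]$ is the product of $Q[D]$ over the districts $D$ of $H$, and each factor is computable from $Q[H]$.
- **(Q3)** If $H'\subseteq H$ contains all parents in $H$ of its nodes, then $Q[H']$ is the marginal of $Q[H]$ on $H'$.

## 3 Axiomatic Analysis of Unequal Classification Errors

We first say what the mechanisms are and when they are inactive. All proofs appear in Appendix A.

Let $\mathcal P$ be the set of directed paths from $X$ to $\hat Y$ that avoid $\boldsymbol Y$. The path $X\to\hat Y$ is *direct*, and the others are *indirect*. For $c\in\{0,1\}^{\mathcal P}$, define the path-specific prediction $R_c$ by expanding the equations recursively from $\hat Y$. The recursion stops at nodes of $\boldsymbol Y$, which return their values in $\boldsymbol y$, and at $X$, which returns $c_\pi$ when reached along $\pi$.

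We call $R=(R_c)_c$ the *response table* of an individual. Write $R_0$ and $R_1$ for its entries at the constant vectors. On the event $\{X=x,\boldsymbol Y=\boldsymbol y\}$ we have $\hat Y=R_x$.

**Definition 1 (Inactive Mechanism).** The *mechanisms* are the paths in $\mathcal P$ and one spurious mechanism $\mathsf s$.

- A path $\pi$ is inactive if, almost surely, changing $c_\pi$ leaves $R_c$ unchanged for every $c$.
- The mechanism $\mathsf s$ is inactive if $R$ is independent of $X$ given $\boldsymbol Y=\boldsymbol y$.

A set of mechanisms is inactive if all its members are.

An inactive path thus changes nobody's prediction, however the other paths are set. Inactivity of $\mathsf s$ is exchangeability of the two groups being compared [5].

**Definition 2 (Explanation).** Let $\mathcal B$ be a partition of the mechanisms into blocks. An *explanation over $\mathcal B$* assigns to each instance real numbers $(\varphi_B)_{B\in\mathcal B}$ such that

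- **(Sum)** $\sum_B\varphi_B=\Delta$;
- **(Null)** $\varphi_B=0$ whenever $B$ is inactive.

We assume no continuity, linearity or counterfactual form. The *three-way partition* consists of the direct path, the indirect paths, and $\{\mathsf s\}$. An empty block receives zero.

### 3.1 Properties of Explanations

Order the blocks as $B_1,\dots,B_k$ with $\mathsf s\in B_k$. Let $c^j$ be the indicator of $B_1\cup\dots\cup B_j$, with $c^0=0$. The *counterfactual explanation* is
$$\varphi_{B_j}=E[R_{c^j}-R_{c^{j-1}}\mid X=0,\boldsymbol y]\quad(j<k),\qquad \varphi_{B_k}=\Delta-\sum_{j<k}\varphi_{B_j}.\tag{1}$$
For the three-way partition, taken in the order above, its terms are $ER^d_{x_0,x_1}(\hat y|x_0,y)$, $-ER^i_{x_1,x_0}(\hat y|x_0,y)$ and $-ER^s_{x_1,x_0}(\hat y|y)$. These are the three terms of the explanation formula [18, Thm. 2].

**Proposition 1.** *Eq. 1 defines an explanation.*

The next definition captures the example of the introduction.

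**Definition 3 (Confusable Mechanisms).** Distinct mechanisms $m,m'$ are *confusable*, for a given type of data, if for every $\epsilon>0$ there are two instances such that:

1. they have the same data, and $\Delta\ge1-\epsilon$;
2. in the first, every mechanism except $m$ is inactive;
3. in the second, every mechanism except $m'$ is inactive.

**Proposition 2.** *Suppose that confusable mechanisms $m,m'$ lie in different blocks of $\mathcal B$. Every identifiable rule satisfying (Null) assigns zero to all blocks on the instances of Def. 3. Hence no explanation over $\mathcal B$ is identifiable. Moreover, for any explanation, every data-based estimate of the term for the block of $m$ errs by at least $(1-\epsilon)/2$ on one of these instances.*

**Connections with Other Measures and Criteria.** The null properties in [18, Thm. 1] are stated in terms of missing paths. Our axiom is their sharp form, in the sense of [9]: it also applies when a path is drawn but has no effect. A rule that respects only missing arrows may blame a path that affects nobody, and our theorems do not cover such rules.

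Díaz [3] and Vo et al. [17] obtain identifiable path measures with sharp null properties under intermediate confounding; see also [8]. Their decompositions contain an extra term that belongs to no single path. By Prop. 2 and Cor. 1 below, such a remainder is unavoidable and can be the entire effect.

Our identification formulas use established tools: district factorization for path-specific effects [12], and the complement argument for a binary treatment [10, 14]. Hedges and parity models come from Shpitser and Pearl [13], and the need for positive counterexamples is stressed in [7]. A classical counterexample only has to change the value of one query. Here each of the two models must make every mechanism but one exactly inactive, while the disparity stays near 1.

## 4 Identifying Explanations

Our criteria use the following sets.

- $A$ is the set of ancestors of $\{X\}\cup\boldsymbol Y\cup\boldsymbol F$, and $K$ is the district of $A$ containing $X$.
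- $A'\subseteq A\setminus\{X\}$ is the set of nodes with a directed path, possibly trivial, to $\boldsymbol Y\cup\boldsymbol F$ that does not contain $X$.
- $C_F$ is the set of second nodes of indirect paths.
- $C_Y$ is the set of children of $X$ that are ancestors of $\boldsymbol Y$.

The children of $X$ in $A$ are exactly $C_F\cup C_Y$, and they all lie in $A'$.

A *hedge* is a pair $S\subsetneq H\subseteq A$ such that $S$ is a district of $A'$, the set $H$ has a single district, and every node of $H$ has a directed path to $S$ inside $H$.

**Definition 4 (Attribution Criterion).** The criterion consists of two conditions.

- **(C1)** No district of $A$ meets both $C_F$ and $C_Y$.
- **(C2)** Either $K\cap C_F=\emptyset$, or there is no hedge.

Both conditions can be checked in polynomial time.

**Theorem 1 (Dichotomy).** *For every diagram and the models of Section 2, the following are equivalent.*

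1. *Some explanation over the three-way partition is identifiable from observational data.*
2. *The counterfactual explanation of [18] is identifiable from observational data.*
3. *Conditions (C1) and (C2) hold.*

*If they fail, some indirect path is confusable with $\mathsf s$. The same statements hold for experimental data, with (C2) omitted.*

So the definitions of [18] are identifiable wherever any explanation is. In all other diagrams, the data can leave open whether an almost maximal disparity is wholly indirect or wholly spurious.

The confusing models have binary nodes in $\boldsymbol Y$, with one exception. When only (C2) fails, a node of $\boldsymbol Y$ that has a child in $A$ may be given four values. Thm. 1 therefore also holds with a single binary label if the data are experimental, or if the label is not an ancestor of $X$ or of a feature.

### 4.1 Finding the Finest Identifiable Explanation

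An analyst may want more than three terms, for example to separate lawful indirect paths from unlawful ones. We now determine how fine the partition can be.

Let $G^\circ$ be the subgraph on $A\cup\{\hat Y\}$ with all directed arrows out of $X$ and $\boldsymbol Y$ deleted. Call $G$ *linked* if a node of $C_Y$ is connected to $\hat Y$ in $G^\circ$ by edges of any type and direction. Put $A^*=A$ if $G$ is linked, and $A^*=A'$ otherwise.

**Definition 5 (Canonical Partition).** Group the indirect paths by the district of $A^*$ that contains their second node. Merge $\mathsf s$ with all groups whose district meets $C_Y$. Leave the direct path by itself. The resulting sets are the *canonical classes*.

**Theorem 2 (Finest Explanation).** *For every diagram and the models of Section 2, some explanation over $\mathcal B$ is identifiable from experimental data if and only if each canonical class lies within one block of $\mathcal B$. Otherwise two mechanisms in different blocks are confusable.*

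*For observational data, the same holds if there is no hedge. If there is a hedge and $G$ is linked, it holds after the indirect paths with second node in $K$ are merged into the class of $\mathsf s$.*

In a linked diagram the identifiable explanation is Eq. 1. Otherwise it is Eq. 1 with the conditioning event replaced by $\{\boldsymbol Y_0=\boldsymbol y\}$, where $\boldsymbol Y_0$ is the potential response to $do(X=0)$.

Thm. 2 does not cover observational data in unlinked diagrams with a hedge. For those diagrams, Thm. 1 settles the three-way partition.

Mediation analysis is the special case in which nothing is conditioned on.

**Corollary 1.** *Let $X$ have no parents and no bidirected arrows, and let $\boldsymbol Y=\emptyset$ and $\boldsymbol F=\{T\}$ for an outcome $T\neq X$. Partition the directed paths from $X$ to $T$. The total effect has an identifiable decomposition over these blocks satisfying (Sum) and (Null) if and only if no district of $A'$ contains the second nodes of paths from two different blocks. This holds for either type of data.*

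This is the recanting district criterion of Shpitser [12], which extends the recanting witness criterion of [1]. It was known as the obstacle to identifying natural path-specific effects. Cor. 1 shows that it is an obstacle to every definition satisfying the two axioms.

## 5 Explanations at a Fixed Distribution

The preceding results are proved with parity models, so one might hope that ordinary distributions behave better. In the COMPAS diagram they do not.

Let $Z$ be finite, $Y$ binary and $P(x,z)>0$. Let $W\in\mathbb R^d$ have conditional densities $p_{xz}(w)$, and assume $0<P(y\mid x,z,w)<1$. Fix such a distribution $P$. An *explanation at $P$* assigns three numbers to each measurable classifier $f(x,z,w)$, so that (Sum) and (Null) hold for the three-way partition in every model generating $P$.

**Theorem 3.** *An explanation at $P$ exists if and only if at least one of the following holds.*

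- *(a) For some group $x$, the label $Y$ is independent of $W$ given $Z$ and $X=x$.*
- *(b) There are constants $\kappa_z$ such that, for all $z$ and almost all $w$,*
$$p(z,w\mid X=1,y)-p(z,w\mid X=0,y)=\kappa_z\,\big(p_{1z}(w)-p_{0z}(w)\big).$$

Integrating (b) over $w$ gives $P(z\mid X=1,y)=P(z\mid X=0,y)$. Suppose, then, that prior convictions predict recidivism beyond demographics in both groups, and that the non-recidivists of the two groups differ demographically. Then no explanation at $P$ exists.

Thm. 3 concerns rules that cover all classifiers, and the classifier built in its proof need not be accurate. For linear measures, the same construction constrains the value at every classifier that ignores $X$, even if (Sum) is dropped. Write
$$I_z(f)=\int f(z,w)\,\big(p_{1z}(w)-p_{0z}(w)\big)\,dw$$
for the ordinary indirect effect in stratum $z$.

**Corollary 2.** *Assume that (a) fails. On classifiers $f(z,w)$, let $\varphi(f)=\sum_z\int f(z,w)k(z,w)\,dw$, where $k$ is integrable and may depend on $P$.*

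1. *If $\varphi(f)=0$ whenever $\mathsf s$ is inactive in some model generating $P$, then $\varphi\equiv0$.*
2. *If $\varphi(f)=0$ whenever the indirect path is inactive in some such model, then $\varphi=\sum_z\kappa_zI_z$ for constants $\kappa_z$.*

In a linear measure of indirect discrimination, the labels can therefore serve only to weight the strata. Everything else is already part of the causal analysis of marginal disparities [11].

## 6 Examples

**Example 1: COMPAS.** Here $W\in C_F\cap C_Y$, so (C1) fails. The canonical classes are the direct path and the union of the indirect and spurious mechanisms. The direct term of Eq. 1 is
$$E[f(1,Z,W)-f(0,Z,W)\mid X=0,y].$$
It is identifiable for every classifier, so $W$ need not be dropped in order to audit it. The rest of the disparity has no identifiable split, even with experiments.

**Example 2: Front door.** Take $X\to M\to W$, $X\leftrightarrow W$ and $X\to Y\leftarrow Z\to W$, with features $\{X,Z,W\}$. No covariate set blocks $X\leftrightarrow W$, so the adjustment criterion of [18] fails. However, $C_F=\{M\}$, $C_Y=\{Y\}$ and $K=\{X,W\}$. Both conditions of Def. 4 hold, and all three terms are identifiable from observations.

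**Example 3: Confounded feature.** In Example 2, replace $X\to M\to W$ by $X\to W$. Condition (C1) still holds, but $(\{W\},\{X,W\})$ is a hedge and (C2) fails. A three-way explanation is identifiable from experiments, and none is identifiable from observations.

## 7 Conclusions

For a binary attribute and positive finite-state models, we determined when an error-rate disparity has an identifiable direct–indirect–spurious explanation under any definition satisfying (Sum) and (Null). This happens exactly when the counterfactual explanation is identifiable. Elsewhere, an analyst must merge mechanisms, report bounds or a remainder, weaken the null axiom, or assume more than the diagram. For experimental data, the canonical partition says exactly which mergers are needed. General partitions for observational data in unlinked diagrams with a hedge remain open, as do attributes with more than two values.

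## A Proofs

### A.1 Proofs of Propositions 1–2

*Proof of Proposition 1.* (Sum) holds by construction. If $B_j$ is inactive and $j<k$, switching its paths one at a time gives $R_{c^j}=R_{c^{j-1}}$ almost surely. By telescoping,
$$\varphi_{B_k}=E[R_1\mid X=1,\boldsymbol y]-E[R_{c^{k-1}}\mid X=0,\boldsymbol y].$$
If $B_k$ is inactive, then $R_{c^{k-1}}=R_1$ and the two conditional laws of $R$ agree. So this term vanishes. □

*Proof of Proposition 2.* Every block is inactive in at least one of the two instances. An identifiable rule satisfying (Null) therefore gives it zero in both, which contradicts (Sum) when $\epsilon<1$. Any explanation gives the block of $m$ the value $\Delta$ in the first instance and $0$ in the second. An estimate takes the same value in both. □

### A.2 Proofs of Theorems 1–2

We need two lemmas for identification and two that construct confusable mechanisms.

**Lemma 1.** *Assign a bit $c_W$ to each child $W\in A$ of $X$, with $c_W=0$ on $C_Y$. Give each indirect path the bit of its second node, and give the direct path any bit. Call the data* rich *if they are experimental or there is no hedge.*

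1. *If the bits are constant within each district of $A'$ and the data are rich, then $E[R_c\mid\boldsymbol Y_0=\boldsymbol y]$ is identifiable.*
2. *If the bits are constant within each district of $A$, and either they vanish on $K$ or the data are rich, then $E[R_c\mid X=0,\boldsymbol y]$ is identifiable.*

*Proof.* By (Q1)–(Q3), $Q[D]$ is identifiable for every district $D$ of $A$.

Rich data also identify $Q[S]$ for every district $S$ of $A'$. With experiments, this is (Q1). Otherwise start from $H=A$, and alternately replace $H$ by its district containing $S$ and by the ancestors of $S$ inside $H$. Each step keeps $Q[H]$ identifiable. The process stops at $H=S$ or at a hedge. Every hedge with first component $S$ stays inside $H$ throughout, so this process also tests for hedges in polynomial time.

Modify the model so that each child $W$ reads $c_W$ in place of $X$, and the classifier reads the bit of the direct path. Write $f^c$ for the resulting classifier. The node $X$ keeps its equation and its value. Since the bits vanish on $C_Y$, the set $\boldsymbol Y$ takes the value $\boldsymbol Y_0$. On the event $\boldsymbol Y_0=\boldsymbol y$, induction along the recursion defining $R_c$ shows that the modified prediction equals $R_c$.

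Write $c_D$ for the common bit of a district $D$, taking $0$ if it contains no child of $X$. The parents of $A'$ lie in $A'\cup\{X\}$, and distinct districts have independent exogenous variables. Hence
$$P(\boldsymbol Y_0=\boldsymbol y,R_c=1)=\sum_{\boldsymbol v}f^c(\boldsymbol v)\prod_{S}Q[S](\boldsymbol v,X=c_S).\tag{2}$$
Here $\boldsymbol v$ ranges over the values of $A'$ that agree with $\boldsymbol y$, and $S$ over the districts of $A'$. Replacing $f^c$ by $1$ gives $P(\boldsymbol Y_0=\boldsymbol y)$, which is positive. This proves part 1.

Under the hypothesis of part 2, the same factorization over the districts $D$ of $A$ gives
$$P(X=c_K,\boldsymbol Y_0=\boldsymbol y,R_c=1)=\sum_{\boldsymbol v}f^c(\boldsymbol v)\prod_{D}Q[D](\boldsymbol v,X=c_D),\tag{3}$$
where $\boldsymbol v$ now ranges over the values of $A\setminus\{X\}$ that agree with $\boldsymbol y$. The factor for $K$ is valid because the value required of $X$ equals the value read by its children in $K$.

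Finally, $\{X=0,\boldsymbol Y=\boldsymbol y\}=\{X=0,\boldsymbol Y_0=\boldsymbol y\}$. If $c_K=0$, Eq. 3 is the required numerator. If $c_K=1$, the numerator is Eq. 2 minus Eq. 3. Eq. 2 applies because each district of $A'$ lies in a district of $A$. □

**Lemma 2.** *If $G$ is not linked and $\mathsf s$ is inactive, the law of $R$ given $\boldsymbol Y_0=\boldsymbol y$ equals its law given $X=x,\boldsymbol Y=\boldsymbol y$, for both $x$.*

*Proof.* Let every equation read the constants $x,\boldsymbol y$ in place of the parents $X,\boldsymbol Y$. Let $X^\circ$ and $\boldsymbol Y^\circ_x$ be the values then produced by the equations of $X$ and $\boldsymbol Y$. By acyclicity, $X^\circ$ does not depend on $x$. Induction in topological order gives
$$\{X=x,\boldsymbol Y=\boldsymbol y\}=\{X^\circ=x,\boldsymbol Y^\circ_x=\boldsymbol y\},\qquad\{\boldsymbol Y_0=\boldsymbol y\}=\{\boldsymbol Y^\circ_0=\boldsymbol y\}.$$

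Each node now depends only on the exogenous variables of its connected component in $G^\circ$, and these are independent across components. The table $R$ depends only on those of the component $\Gamma$ of $\hat Y$. Since $\Gamma\cap C_Y=\emptyset$, the coordinates of $\boldsymbol Y^\circ_x$ in $\Gamma$ do not depend on $x$. Let $\mathcal E$ be the event that they agree with $\boldsymbol y$.

The law of $R$ given $\boldsymbol Y_0=\boldsymbol y$ is its law given $\mathcal E$. Its law given $X=x,\boldsymbol Y=\boldsymbol y$ is its law given $\mathcal E$ if $X\notin\Gamma$, and given $\mathcal E\cap\{X^\circ=x\}$ otherwise. In the latter case the laws for $x=0,1$ agree by hypothesis. They therefore equal their mixture, which is the law given $\mathcal E$. □

**Wires.** The next two lemmas share a construction in which bits are added modulo 2. Call $X$, $\hat Y$ and the nodes of $\boldsymbol Y$ *terminals*. A *wire* is a directed path, possibly trivial, whose last node is its only terminal. Fix a wire $\omega(V)$ from each $V\in A\cup\{\hat Y\}$. Choose it to end in $\boldsymbol Y\cup\{\hat Y\}$ if $V\in A'$, and in $\boldsymbol Y$ if $V\in C_Y$.

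A node *sends* a bit along a wire as follows. Each non-terminal node on the wire gets a new binary coordinate. This coordinate equals the preceding one, or the sent bit at the first node, plus an independent Bernoulli($\eta$) noise bit, where $0<\eta<1/2$. The terminal receives the last coordinate, or the bit itself if the wire is trivial. Every sending uses its own coordinates.

A terminal is *fed* if it receives a bit. The classifier outputs the sum of the bits that $\hat Y$ receives. Every other fed terminal has one coordinate, equal to the sum of its received bits plus an independent noise bit. Nodes left without a coordinate are independent fair coins. Let $N$ be the sum of all noise bits, and let $\boldsymbol y$ be the all-zero value.

We also use an elementary fact. Put independent fair bits on the edges of a connected multigraph, and add them at each vertex, counting loops twice. The vertex sums are then uniform on the vectors with total $0$, because this linear map is onto that subspace.

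**Lemma 3.** *Let $\pi$ be an indirect path with second node $W$. The following pairs are confusable for experimental data:*

- *(a) $\pi$ and $\mathsf s$, if the district of $W$ in $A$ contains a node $W'\in C_Y$;*
- *(b) $\pi$ and any other indirect path $\pi'$ whose second node $W'$ is in the district of $W$ in $A^*$.*

*Proof.* **Construction.** Take a bidirected path $W=D_0\leftrightarrow\dots\leftrightarrow D_m=W'$ in that district, with fair bits $U_1,\dots,U_m$ on its edges. If $W=W'$, take $m=1$ and let $U_1$ be private to $W$. For $\alpha,\beta\in\{0,1\}$, define the model $M_{\alpha,\beta}$ as follows.

- $W$ sends $U_1+\alpha X$ along the part of $\pi$ after $X$.
- For $0<i<m$, the node $D_i$ sends $U_i+U_{i+1}$ along $\omega(D_i)$.
- $W'$ sends $U_m+\beta X$ along $\omega(W')$ in case (a), and along the part of $\pi'$ after $X$ in case (b).

In case (b) with $G$ linked, we add further bits. Take a path in $G^\circ$ from some $W_0\in C_Y$ to $\hat Y$, and give each of its edges a new fair bit.

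- For an edge $V\leftrightarrow V'$, the two endpoints send the bit along $\omega(V)$ and $\omega(V')$.
- For an edge $V\to V'$, the bit is private to $V$, which is not a terminal. The node $V$ sends it along $\omega(V)$, and also along $V\to V'$ followed by $\omega(V')$.
- If $X$ is now fed, $W_0$ also sends the value of its parent $X$ along $\omega(W_0)$.

Every coordinate has its own noise, so $P(\boldsymbol v)>0$. The domains and the classifier do not depend on $\alpha,\beta$.

**Equal data.** Fix a full assignment $\boldsymbol v$ in which $X$ has the value $x$. Adding $x$ to each of $U_1,\dots,U_m$ preserves the exogenous distribution. With parent values read from $\boldsymbol v$, it turns every equation of $M_{\alpha,\beta}$ into the corresponding equation of $M_{\alpha+1,\beta+1}$. So these two models have the same $Q[H]$ for every $H$. By (Q1) they have the same experimental data.

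**Active mechanisms.** Let $\delta=1$ if $X$ is fed, and $\delta=0$ otherwise. Let $\gamma=1$ if the value of $X$ is sent into $\boldsymbol Y$, and $\gamma=0$ otherwise. In case (a), $\gamma=\beta$. In case (b), $\gamma=\delta$. Indeed, this holds by construction if $G$ is linked. Otherwise all $D_i$ lie in $A'$, and both are $0$.

Each fair bit that is sent arrives exactly twice, so it defines an edge between fed terminals. The resulting multigraph is connected, since both paths used in the construction give walks that reach $\hat Y$. Hence the sums of fair bits at the fed terminals other than $\hat Y$ are independent fair coins. Adding noise, and adding $X$ to one coordinate of $\boldsymbol Y$, preserves uniformity. So $(X,\boldsymbol Y)$ is uniform and independent of the noise bits.

The table depends on $c$ only through the additive term $\alpha c_\pi$ in case (a), and $\alpha c_\pi+\beta c_{\pi'}$ in case (b). Adding the equations of all fed terminals cancels the fair bits. On the event $\boldsymbol Y=\boldsymbol y$, this gives
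$$R_c=\begin{cases}N+(\delta+\beta)X+\alpha c_\pi&\text{in case (a)},\\ N+\alpha c_\pi+\beta c_{\pi'}&\text{in case (b)}.\end{cases}$$

In case (a), compare $M_{1,\delta}$ with $M_{0,\delta+1}$. The first has $R_c=N+c_\pi$ on this event, so every mechanism except $\pi$ is inactive. In the second, every path is inactive.

In case (b), compare $M_{1,0}$ with $M_{0,1}$. Only $\pi$ is active in the first, and only $\pi'$ in the second.

In all four models, $\Delta=1-2P(N=1)$, which tends to $1$ as $\eta\to0$. □

**Lemma 4.** *Suppose that there is a hedge and $K\cap C_Y=\emptyset$. Then some indirect path with second node in $K$ is confusable with $\mathsf s$ for observational data.*

*Proof.* Let $(S,H)$ be a hedge. Some node of $H\setminus S$ has a bidirected arrow to $S$. This node is not in $A'$, because $S$ is a district of $A'$. Its directed path to $S$ inside $H$ must therefore contain $X$. Thus $X\in H\setminus S$ and $H\subseteq K$.

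**Construction.** For each $V\in H\setminus S$, let $\nu(V)$ be its successor on a shortest directed path to $S$ inside $H$. These arrows form a forest directed towards $S$. Let $L$ consist of $X$ and the nodes whose forest path passes through $X$. The forest paths from $H\setminus L$ avoid $X$, so $H\setminus L\subseteq A'$.

Give each $V\in H\setminus S$ a noiseless coordinate
$$t_V=e_V+\sum_{V':\,\nu(V')=V}t_{V'},$$
where the bits $e_V$ are specified below. The only coordinate of $X$ is $t_X$. Each $V\in H\setminus L$ sends $e_V$ along $\omega(V)$, so $X$ is not fed. Telescoping along the forest gives
$$X=\sum_{V\in L}e_V,\qquad\sum_{V:\,\nu(V)\in S}t_V=\sum_{V\in H\setminus S}e_V.\tag{4}$$

The two models differ in how they produce $(e_V)_{V\in H}$.

- In $M^{\mathsf s}$, put fair bits on a bidirected spanning tree of $H$, and let $e_V$ be the sum at $V$.
- In $M^{\pi}$, let $e_V$ be a private fair coin for $V\in H\setminus S$. Put fair bits on a bidirected spanning tree of $S$. For $V\in S$, let $e_V$ be the sum at $V$ plus $\sum_{\nu(V')=V}t_{V'}$.

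**Equal data.** In $M^{\mathsf s}$ the vector $(e_V)_{V\in H}$ is uniform on the vectors with total $0$. By Eq. 4, the same is true in $M^\pi$. In both models, the observed variables are the same function of this vector and of independent noise and coins. So the observational distributions agree. They are positive, since the $t_V$ are jointly uniform and every other coordinate has its own noise.

**Active mechanisms.** In $M^{\mathsf s}$ all sent bits are functions of exogenous variables alone, so every path is inactive.

In $M^\pi$, the only node that reads $X$ is $\nu(X)$. This child lies in $K$, so it is not an ancestor of $\boldsymbol Y$. Follow the forest from $X$ to a node $V^*\in S$, and then follow $\omega(V^*)$. The resulting path avoids $\boldsymbol Y$ and ends at $\hat Y$, so it is an indirect path $\pi$. The table depends on $c$ only through the additive term $c_\pi$. All other paths are therefore inactive.

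By Eq. 4, the sent bits add up to $X$. On the event $\boldsymbol Y=\boldsymbol y$ we thus have $\hat Y=X+N$, and so $R_c=N+c_\pi$.

The coins $(e_V)_{V\in L}$ determine $X$ and the coordinates $t_V$ for $V\in L$. They affect no other coordinate of $\boldsymbol Y$, because their influence leaves $L$ only along $\pi$. So $\{\boldsymbol Y=\boldsymbol y\}$ is the intersection of an event on these coins with an event on the remaining exogenous variables, and the latter variables determine $N$. Hence $N$ is independent of $X$ given $\boldsymbol Y=\boldsymbol y$, and $\mathsf s$ is inactive.

Finally, $\Delta=1-2P(N=1\mid\boldsymbol y)$. The event $\boldsymbol Y=\boldsymbol y$ occurs when all exogenous bits are zero, so its probability stays bounded away from $0$ as $\eta\to0$. Therefore $\Delta\to1$. □

*Proof of Theorem 1.* Prop. 1 gives (2)⇒(1).

For (3)⇒(2), Eq. 1 needs $E[R_c\mid X=0,\boldsymbol y]$ only for vectors $c$ that are constant on the indirect paths. If that constant is $0$, apply Lemma 1(2) with all $c_W=0$. If it is $1$, put $c_W=1$ on $C_F$ and $c_W=0$ on $C_Y$. By (C1), these bits are well defined and constant within districts of $A$. Either (C2) or experimental data supplies the remaining hypothesis of Lemma 1(2).

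For (1)⇒(3), suppose first that (C1) fails. Lemma 3(a) makes an indirect path confusable with $\mathsf s$ for experimental data, and hence for observational data. Suppose next that (C1) holds and (C2) fails. Then $K$ meets $C_F$, so it misses $C_Y$, and Lemma 4 applies to observational data. In both cases Prop. 2 rules out an identifiable explanation. □

*Proof of Theorem 2.* By Lemma 3, any two members of a canonical class are joined by a chain of confusable pairs. For observational data in a linked diagram with a hedge, this also holds for the merged class. Indeed, either $K$ meets $C_Y$ and the merger changes nothing, or Lemma 4 applies. So if $\mathcal B$ splits a class, it separates a confusable pair, and Prop. 2 applies.

Conversely, suppose that $\mathcal B$ splits no class. Each vector $c^j$ with $j<k$ is then constant on classes and vanishes on the class of $\mathsf s$. It therefore arises from bits $c_W$ that are constant within districts of $A^*$ and vanish on $C_Y$. In the merged case they also vanish on $K$, and in the other cases the data are rich.

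If $G$ is linked, Lemma 1(2) identifies Eq. 1.

If $G$ is not linked, condition on $\boldsymbol Y_0=\boldsymbol y$ in Eq. 1 instead. Lemma 1(1) identifies the terms. (Sum) and (Null) for $j<k$ follow as in Prop. 1. If $B_k$ is inactive, then
$$\varphi_{B_k}=\Delta-E[R_1-R_0\mid\boldsymbol Y_0=\boldsymbol y],$$
which is zero by Lemma 2. □

*Proof of Corollary 1.* Here $X$ is independent of $R$, so $\mathsf s$ is always inactive and $\Delta$ is the total effect on $f(T)$. Since $C_Y=\emptyset$, the diagram is unlinked. Every hedge contains $X$, by the first paragraph of the proof of Lemma 4. As $X$ has no bidirected arrow, there is no hedge. Apply Thm. 2 with $\{\mathsf s\}$ as an extra block. □

### A.3 Proofs of Theorem 3 and Corollary 2

We use a theorem of Dvoretzky, Wald and Wolfowitz [4]. Let $\mu_1,\dots,\mu_n$ be finite atomless measures, and let $q_1,\dots,q_m\ge0$ be measurable functions with sum $1$. Then there is a measurable partition $T_1,\dots,T_m$ with $\mu_i(T_j)=\int q_j\,d\mu_i$ for all $i,j$.

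Write $E_{xz}$ for expectation under $p_{xz}$, and put
$$a_x(z,w)=\frac{P(z\mid x)\,P(y\mid x,z,w)}{P(y\mid x)} .$$
This function is bounded, and $a_xp_{xz}$ is the density of $(Z,W)$ given $x,y$. For bounded $g(z,w)$, let
$$J_x(g)=\sum_zE_{xz}[a_xg].$$
A classifier $f(z,w)$ has disparity $J_1(f)-J_0(f)$. Let $W_{xz}$ denote the potential responses of $W$.

*Proof of Theorem 3.* **Sufficiency.** Suppose that (a) holds for $x=0$. Then $a_0(z,w)=P(z\mid X=0,y)$ almost everywhere under $p_{0z}$. The exogenous variables of $W$, of $Y$ and of $(X,Z)$ are independent. So in every model generating $P$,
$$E[R_1\mid X=0,y]=\sum_zE\big[a_0(z,W_{0z})f(1,z,W_{1z})\big]=\sum_zP(z\mid X=0,y)\,E_{1z}[f(1,z,\cdot)].$$
The direct term is given in Example 1, so $P$ and $f$ determine Eq. 1. The case $x=1$ follows by exchanging the groups and changing signs.

Suppose that (b) holds. Keep the direct term, and assign zero to $\mathsf s$. The rest of the disparity equals $\sum_z\kappa_zI_z(f(1,\cdot,\cdot))$, and we assign it to the indirect path. If that path is inactive, then $f(1,z,W_{0z})=f(1,z,W_{1z})$ almost surely for every $z$, so this term vanishes.

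**Necessity.** Suppose that (a) fails, and let $g$ be any bounded function of $(z,w)$. For $x\in\{0,1\}$ define
$$h_x(z,w)=E_{1-x,z}[g]+\lambda_x\big(a_x(z,w)-E_{xz}[a_x]\big).$$
The coefficient of $\lambda_x$ in $J_x(h_x)$ is $\sum_z\operatorname{Var}_{xz}(a_x)$, which is positive because (a) fails. We can therefore choose $\lambda_x$ so that
$$E_{xz}[h_x]=E_{1-x,z}[g]\ \text{ for all }z,\qquad J_x(h_x)=J_{1-x}(g).\tag{5}$$

For small $\epsilon>0$, the eight functions
$$\tfrac18\big(1+\epsilon(\sigma g+\tau_0h_0+\tau_1h_1)\big),\qquad(\sigma,\tau_0,\tau_1)\in\{\pm1\}^3,$$
are nonnegative and sum to $1$. For each $z$, apply [4] to the four measures with densities $p_{xz}$ and $a_xp_{xz}$. We obtain sign-valued functions $\sigma,\tau_0,\tau_1$ of $(z,w)$. Against each of these measures, the functions $\sigma$, $\tau_x$ and $\sigma\tau_x$ have the same integrals as $\epsilon g$, $\epsilon h_x$ and $0$, respectively.

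Let $f=(1+\sigma)/2$. Its direct path is inactive in every model, and its disparity is $\frac\epsilon2\big(J_1(g)-J_0(g)\big)$.

Any choice of couplings of $W_{0z}\sim p_{0z}$ and $W_{1z}\sim p_{1z}$ gives a model generating $P$. To see this, take the coupled pairs as the exogenous variable of $W$, and generate $(X,Z)$ and $Y$ from their given laws with independent randomness. We use two such choices.

*First coupling.* By Eq. 5, the pair $(\sigma,\tau_0)$ under $p_{0z}$ and the pair $(\tau_1,\sigma)$ under $p_{1z}$ have the same coordinate means. Both have product mean zero, so they have the same law. Draw this common pair first, and then draw $W_{0z}$ and $W_{1z}$ conditionally on it. The response table is determined by
$$\big(\sigma(Z,W_{0Z}),\sigma(Z,W_{1Z})\big)=(\sigma,\tau_0)(Z,W_{0Z})=(\tau_1,\sigma)(Z,W_{1Z}).$$
Given $X=0,Y=y$, the middle expression has means $\epsilon J_0(g)$ and $\epsilon J_0(h_0)$. Given $X=1,Y=y$, the last expression has means $\epsilon J_1(h_1)$ and $\epsilon J_1(g)$. These agree by Eq. 5, and both product means are zero. Hence $\mathsf s$ is inactive.

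*Second coupling.* Suppose that $I_z(g)=0$ for all $z$. Then $\sigma(z,\cdot)$ has the same law under $p_{0z}$ and $p_{1z}$. Couple the responses so that $\sigma(z,W_{0z})=\sigma(z,W_{1z})$. The indirect path is now inactive.

If (b) also fails, the functional $J_1-J_0$ is not in the span of the finitely many functionals $I_z$. So there is a bounded $g$ with all $I_z(g)=0$ and $J_1(g)\ne J_0(g)$. For the resulting classifier, (Null) forces all three terms to vanish, although $\Delta\neq0$. This contradicts (Sum). □

*Proof of Corollary 2.* In the application of [4], add the measures whose densities are the positive and negative parts of $k(z,\cdot)$. Extending $\varphi$ linearly to bounded functions, we get
$$\varphi(f)=\tfrac12\varphi(1)+\tfrac\epsilon2\varphi(g).$$
Taking $g=0$ shows that $\varphi(1)=0$ under either hypothesis.

Under the first hypothesis, the first coupling gives $\varphi(g)=0$ for every bounded $g$. Under the second, the second coupling gives $\varphi(g)=0$ whenever all $I_z(g)$ vanish. Hence $\varphi$ lies in the span of the $I_z$. □
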